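# How many random options does it take to make power incomplete?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarsney (2025) shows that no complete ranking of decision trees is instrumentally convergent: for some pairs of trees, permutation-invariant priors over an agent's goals make opposite predictions. This paper asks when that happens for *typical* pairs. Consider two menus of lotteries drawn independently and uniformly from a sphere around the uniform lottery on $n$ outcomes. Suppose they have $N$ options in total, the first menu's share tends to $p\in(0,1)$, and $(\log N)/n^3\to c$ as $n\to\infty$. I prove that the range of probabilities of choosing the first menu, over all of Tarsney's priors, converges in probability to the set of $z$ whose binary relative entropy from $p$ is at most $c$. So with $e^{o(n^3)}$ options, all priors at once predict choice asymptotically in proportion to the number of options, although neither menu contains a relabelled copy of the other. A menu with twice as many options as its rival is typically convergently preferred below the threshold $N=(9/8)^{(1/2+o(1))n^3}$, and typically incomparable with it above that threshold. I also prove asymptotic agreement among priors for menus of fixed size drawn uniformly from the whole simplex, and for trees of any shape with at most $n^{2-\varepsilon}$ independent spherical lotteries at their leaves.

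## 1 Introduction

One argument for concern about advanced artificial agents is that we can foresee some of their behavior without knowing what they ultimately want. Certain things, power above all, are useful for most final goals, and so most agents will pursue them (Omohundro, 2008; Bostrom, 2012; Carlsmith, 2022). This is the thesis of *instrumental convergence*. How much it lets us predict is disputed (Gallow, 2024; Thorstad, 2026).

The main formal results in its favor compare situations that are related in a special way. Turner et al. (2021) assume that one set of options contains a copy of another, obtained by swapping pairs of states. Turner and Tadepalli (2022) get quantitative bounds when several relabellings are available. Tarsney (2025), whose framework I will use, proposes four relations of comparative power between decision trees. Each requires the lotteries available in one tree to include those available in the other, possibly after relabelling the outcomes.

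Tarsney then asks whether one can do better. Might there be a numerical measure of power that tells us which of two trees an agent will probably choose, and perhaps how probably, whatever symmetric prior we have over its goals? His Proposition 5 says no. He exhibits two menus, each with one option per outcome, such that one prior favors the first and another favors the second.

That leaves a large gap. Containment is rare, but so might be examples like Tarsney's. If incomparability is typical, his negative result can be greatly strengthened. If it is not, the positive results can be.

I will locate the dividing line in a simple model. Take $n$ outcomes, and draw two menus of $a$ and $b$ lotteries independently from a sphere around the uniform lottery, with $a/b$ tending to a positive constant. Only afterwards let an adversary choose the prior. If $\log(a+b)=o(n^3)$, the adversary is almost helpless: for typical menus, *every* prior gives the first menu probability $a/(a+b)+o(1)$. At sizes $e^{cn^3}$ the priors come apart, and I determine exactly how far. For menus whose size ratio does not tend to one, this gives a lower bound on the size at which incomparability becomes typical, and a construction that matches the constant in the exponent.

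The order of the quantifiers matters here. If we fix a utility function and average over menus, the probability $a/(a+b)$ is immediate from symmetry. Nor is it a new idea that randomly generated goals favor having more options: see Gallow (2024) and the papers of Turner and colleagues. And for a single distribution fixed in advance, there is a classical theory of what its typical projections look like (Sudakov, 1978; Diaconis and Freedman, 1984). But instrumental convergence in Tarsney's sense requires one pair of menus to work for all priors, including priors tailored to that pair. I know of no earlier result of this kind for random menus.

After the setup (§2), I treat menus of fixed size, drawing their lotteries from the whole simplex (§3). In §4 I introduce the spherical model and prove that priors agree about trees of any shape with up to $n^{2-\varepsilon}$ leaves. The sharp threshold for menus is stated in §5 and proved in the appendix. In §6 I list some open questions.

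All of these results are asymptotic, and all concern options drawn independently from a common distribution. I am not claiming that real agents face such options, or that their goals are randomly generated.

## 2 Setup

There are $n\ge3$ outcomes, so lotteries and utility functions are vectors in $\mathbb R^n$. A finite decision tree $t$ makes a set $\mathcal L(t)$ of lotteries available. An agent with utility function $u$ values it at
$$u(t)=\max_{l\in\mathcal L(t)}\langle u,l\rangle .$$
A *menu* is a single choice among finitely many lotteries, its *options*. In that case $\mathcal L(t)$ is their convex hull.

Following Tarsney, a *prior* is a distribution of utility functions on $[0,1]^n$ that is invariant under permutations of the outcomes, gives positive probability to every set of positive volume, and gives probability zero to the constant functions. An agent drawn from the prior chooses the more valuable of two trees $A$ and $B$, tossing a fair coin if they tie.

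Write $\underline P$ and $\overline P$ for the infimum and supremum, over all priors, of the probability of choosing $A$. If $\underline P>1/2$, ranking $A$ above $B$ is strictly instrumentally convergent in Tarsney's sense, and I will say that $A$ is *convergently preferred*. If $\underline P<1/2<\overline P$, no weakly instrumentally convergent relation ranks the two trees, and I will call them *incomparable*.

Let $V=\{v\in\mathbb R^n:\sum_i v_i=0\}$, and let $S$ be its Euclidean unit sphere. Subtracting the mean and rescaling turns any nonconstant utility function into a point of $S$, its *normalization*, without changing any choices. A permutation $\sigma$ acts by $(\sigma v)_{\sigma(i)}=v_i$, and $\operatorname{av}_\sigma$ denotes the average over all $n!$ permutations. For $v\in S$, let $Q(v)$ be the probability that an agent with utility function $\sigma v$ chooses $A$, when $\sigma$ is uniformly random. Counting permutations in this way goes back to Turner et al. (2021).

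**Lemma 1.** $\underline P=\min_{v\in S}Q(v)$ *and* $\overline P=\max_{v\in S}Q(v)$.

*Proof.* The extrema exist because $Q$ takes finitely many values. By symmetry, the choice probability under any prior is an average of values of $Q$. Conversely, given $v$, take $u\in[0,1]^n$ with normalization $v$. Mix the uniform distribution on the permutations of $u$ with weight $\varepsilon$ of the uniform distribution on the cube. This is a prior, and its choice probability is within $\varepsilon$ of $Q(v)$. ∎

Since $Q(\sigma v)=Q(v)$, it is enough to consider *sorted* vectors, those with $v_1\ge\dots\ge v_n$.

From now on the trees are random. Limits are as $n\to\infty$, estimates are for sufficiently large $n$, and "with high probability" means with probability tending to one. Logarithms are natural. The binary relative entropy is
$$K(z\|q)=z\log\frac zq+(1-z)\log\frac{1-z}{1-q}.$$
It is at least $2(z-q)^2$, and at least $z\log(1/q)-\log2$.

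An *$\eta$-net* of a set $U$ is a subset of $U$ that comes within distance $\eta$ of every point of $U$. I will use two standard facts. First, a subset of a ball of radius $L$ in $\mathbb R^n$ has an $\eta$-net of size at most
$$(1+2L/\eta)^n. \tag{1}$$
Second, if $\xi$ is uniform on the unit sphere of $\mathbb R^d$, then
$$\Pr\big(|\langle\xi,w\rangle|>t|w|\big)\le2e^{-dt^2/2}. \tag{2}$$

## 3 Counting options

Let's begin with the simplest meaning of "typical": every option is uniformly distributed over the simplex of all lotteries.

**Proposition 1.** *Fix $a,b\ge1$. Let $A$ and $B$ be menus of $a$ and $b$ lotteries, drawn independently and uniformly from the simplex. Then $\underline P$ and $\overline P$ both converge in probability to $a/(a+b)$.*

The proof couples a random permutation with an independent sample, adapting an idea of Hájek (1961).

*Proof.* Put $N=a+b$. Let $Z_1,\dots,Z_n\in\mathbb R^N$ have independent exponential entries of mean one, and put $m_j=\frac1n\sum_iZ_{ij}$. We can generate the lotteries by letting the $j$th give outcome $i$ probability $Z_{ij}/(nm_j)$.

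Let $Z'$ be an independent copy of $Z$. Let $\tau$ be the almost surely unique permutation minimizing $\frac1n\sum_i|Z_{\tau(i)}-Z'_i|^2$, and let $C$ be the minimum. Both empirical distributions converge to the same law in quadratic Wasserstein distance. Also $C\le\frac2n\sum_i(|Z_i|^2+|Z'_i|^2)$, which is uniformly integrable. Hence $\mathbb EC\to0$.

Reordering $Z'$ does not change its law. So, given $Z$, the permutation $\tau$ is uniform and the differences $R_i=Z_{\tau(i)}-Z'_i$ are exchangeable. For $v\in S$, put
$$Y=\sum_iv_iZ_{\tau(i)},\qquad Y'=\sum_iv_iZ'_i.$$
Since $\sum_iv_i^2=1$ and $\sum_{i\ne i'}v_iv_{i'}=-1$,
$$\mathbb E\big[|Y-Y'|^2\mid Z\big]=\mathbb E\big[|R_1|^2-\langle R_1,R_2\rangle\mid Z\big]\le2\,\mathbb E[C\mid Z].$$
The agent $\tau v$ values option $j$ at $Y_j/(nm_j)$. Each $Y'_j$ has mean zero and variance one, so
$$\mathbb E\big[(Y_j/m_j-Y'_j)^2\mid Z\big]\le\eta_j:=\frac{4\,\mathbb E[C\mid Z]}{m_j^2}+2\Big(\frac1{m_j}-1\Big)^2 .$$
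The numbers $\eta_j$ do not depend on $v$, and they tend to zero in probability.

The coordinates of $Y'$ are independent and identically distributed. Their density is log-concave with variance one, and is therefore at most one (Lovász and Vempala, 2007). So the largest coordinate corresponds to an option in $A$ with probability $a/N$, and some two coordinates are within $\varepsilon$ of each other with probability at most $N^2\varepsilon$. If no two are that close, and $|Y_j/m_j-Y'_j|\le\varepsilon/2$ for every $j$, then the largest coordinate of $Y'$ identifies the agent's best option. By Chebyshev's inequality,
$$\sup_{v\in S}|Q(v)-a/N|\le N^2\varepsilon+4\varepsilon^{-2}\sum_j\eta_j .$$
Let $n\to\infty$ and then $\varepsilon\to0$, and apply Lemma 1. ∎

Thus, with enough outcomes, a typical menu of two lotteries is chosen over a typical single lottery about two-thirds of the time, whatever the prior. The number of options works as a numerical measure of power, and it gives choice probabilities by the ratio rule of Luce (1959).

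None of Tarsney's four relations detects this. When $a,b<n$, each menu's convex hull has zero volume in the simplex, so almost surely it contains no relabelling of any option from the other menu.

## 4 Do priors agree about other trees?

To handle other shapes and growing sizes, I will use a more symmetric model.

> A **spherical lottery** is a random vector $\mathbf 1/n+rx$, where $x$ is uniform on $S$ and $r=1/\sqrt{n(n-1)}$.

This is a uniform point on the sphere inscribed in the simplex. Each option moves the odds the same distance from a common default, in a random direction. (A different common default or radius would give the same choices.)

Restricting options to this sphere does not itself remove incomparability. Here is a small variant of Tarsney's example. One menu lets the agent rule out any one outcome, and the other lets it raise the probability of any one outcome to $2/n$. In both cases the remaining outcomes are equally likely. All $2n$ options lie on the sphere. A "hard to please" agent, with utilities a permutation of $(1,0,\dots,0)$, strictly prefers the second menu. An "easy to please" agent, with utilities a permutation of $(1,\dots,1,0)$, strictly prefers the first. So $\underline P=0$ and $\overline P=1$.

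A *shape* is a finite tree of choice and chance nodes, with its chance probabilities specified and its leaves left blank. Take two shapes with $N$ leaves between them, and put an independent spherical lottery $\mathbf 1/n+rx_j$ at each leaf. Call the resulting trees $A$ and $B$. By rotation invariance,
$$p_n=\Pr\big(v(A)>v(B)\big)$$
is the same for every fixed $v\in S$.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$. For any sequence of pairs of shapes with $N\le n^{2-\varepsilon}$, filled with independent spherical lotteries, $\underline P-p_n$ and $\overline P-p_n$ converge to zero in probability.*

The proof has two ingredients. The permutations of any one utility function behave like a sample of at least $(n-1)/4$ independent agents. And there are far fewer than $e^n$ appreciably different sorted utility functions.

For the first ingredient I use the spherical Brascamp–Lieb inequality of Barthe, Cordero-Erausquin and Maurey (2006), which extends work of Carlen, Lieb and Loss (2004); see also Barthe et al. (2011, §3.1). Let $\Pi_i$ be orthogonal projections in $V$, and let $c_i>0$ satisfy $\sum_ic_i\Pi_i\le\mathrm{Id}$. If $x$ is uniform on $S$ and each $f_i\ge0$ is a measurable function of $\Pi_ix$, then
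$$\mathbb E\prod_if_i^{c_i/2}\le\prod_i(\mathbb Ef_i)^{c_i/2}. \tag{3}$$
Integrating one variable at a time extends (3) to functions $f_i$ of $(\Pi_ix_1,\dots,\Pi_ix_N)$.

**Lemma 2.** *Fix $v,v'\in S$ and $0<q<z\le1$. For each $\sigma$, let $I_\sigma$ be the indicator of an event of probability at most $q$ that is determined by the numbers $\langle x_j,\sigma v\rangle$ and $\langle x_j,\sigma v'\rangle$, $j\le N$. Then*
$$\Pr\big(\operatorname{av}_\sigma I_\sigma\ge z\big)\le\exp\Big(-\frac{n-1}4K(z\|q)\Big).$$

*Proof.* Choose a two-dimensional subspace $H\subseteq V$ containing $v$ and $v'$, and let $\Pi_\sigma$ project onto $\sigma H$. The matrix $\operatorname{av}_\sigma\Pi_\sigma$ commutes with every permutation, so it is scalar on $V$. Its trace is two, so the scalar is $2/(n-1)$. Apply (3) with $c_\sigma=(n-1)/(2\,n!)$ and $f_\sigma=e^{\lambda I_\sigma}$. Writing $m=(n-1)/4$, we get, for $\lambda\ge0$,
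$$\mathbb E\exp\big(\lambda m\operatorname{av}_\sigma I_\sigma\big)\le(1-q+qe^\lambda)^m .$$
Apply Markov's inequality and optimize over $\lambda$. ∎

The second ingredient is a crude form of the familiar entropy bound for monotone sequences.

**Lemma 3.** *For $d\le n$ and $L\ge\delta>0$, the sorted vectors of norm at most $L$ in $\mathbb R^d$ can be partitioned into $\exp(O((L/\delta)\log^3n))$ sets of diameter at most $\delta$.*

*Proof.* Rescale so that $L=1$. Such a vector $y$ satisfies $y_i^2\le1/\min(i,d+1-i)$. Working inward from each end, split the indices into $J=O(\log n)$ intervals. Each has an associated integer $h$ such that its length is at most $2^h$ and $|y_i|\le2^{-h/2}$ on it. On that interval, round the coordinates down to multiples of $2^{-h/2}\delta/\sqrt J$.

Vectors with the same rounding are within distance $\delta$. On each interval the rounded vector is sorted and has $O(\sqrt J/\delta)$ possible values, so it is determined by that many multiplicities. There are therefore at most $(n+1)^{O(J^{3/2}/\delta)}$ roundings. ∎

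The next lemma combines the two ingredients. Call $\Delta$ a *margin* if $\Delta(v)$ is a fixed function of $(\langle x_j,v\rangle)_{j\le N}$, has the same sign as $v(A)-v(B)$, and is always 2-Lipschitz on $S$.

**Lemma 4.** *Let $\Delta$ be a margin, and let $U\subseteq S$ and $\gamma,\delta>0$ be nonrandom. All may depend on $n$. Suppose that:*

1. *$\Pr(|\Delta(v)|\le2\gamma)\to0$;*
2. *$\Pr(|\Delta(v)-\Delta(v')|>\gamma)\le n^{-\omega(1)}$, uniformly over $|v-v'|\le\delta$;*
3. *$U$ has a $\delta$-net of size $e^{o(n)}$ and a $(\gamma/2)$-net of size $e^{O(n\log n)}$.*

*Then $\sup_{v\in U}|Q(v)-p_n|\to0$ in probability.*

*Proof.* Given $v\in U$, choose $v'$ in the second net within $\gamma/2$ of $v$, and $v''$ in the first net within $\delta$ of $v'$. If $\Delta(\sigma v)\ge0$, then $\Delta(\sigma v')\ge-\gamma$, and so
$$\Delta(\sigma v'')\ge-2\gamma\qquad\text{or}\qquad|\Delta(\sigma v')-\Delta(\sigma v'')|>\gamma .$$

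Fix $\eta\in(0,1)$. The first event has probability $p_n+o(1)$. By Lemma 2, the chance that it holds for more than a fraction $p_n+\eta$ of permutations is $e^{-\Omega(n)}$. The second event has probability $n^{-\omega(1)}$. By Lemma 2 and the bound $K(\eta\|q)\ge\eta\log(1/q)-\log2$, the chance that it holds for more than a fraction $\eta$ is $e^{-\omega(n\log n)}$.

Take a union bound over the first net for the first event, and over pairs of net points within distance $\delta$ for the second. With high probability, $Q\le p_n+2\eta$ throughout $U$. The lower bound follows by exchanging the trees, since condition 1 makes ties negligible. ∎

*Proof of Proposition 2.* Put $y_j=\langle x_j,v\rangle$. Let $W_A(y)$ be the backward-induction value of the first shape when leaf $j$ is worth $y_j$, and define $W_B$ likewise. These functions are nondecreasing and satisfy $W(y+h\mathbf 1)=W(y)+h$, so they are 1-Lipschitz in the maximum norm. Hence $\Delta=W_A-W_B$ is a margin. Let $U$ be the set of sorted vectors in $S$, and take
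$$\gamma=n^{-3/2+\varepsilon/4},\qquad\delta=n^{-1+\varepsilon/8}.$$

The $y_j$ are independent, with density $f(t)\propto(1-t^2)^{(n-4)/2}$ on $[-1,1]$. The score $f'/f$ has mean zero, and a beta integral gives its variance as $(n-3)(n-4)/(n-6)=O(n)$. Differentiating the joint density in the direction $\mathbf 1$ shows that the laws of $y$ and $y+h\mathbf 1$ have total variation distance at most
$$h\,\mathbb E\Big|\sum_j\frac{f'(y_j)}{f(y_j)}\Big|=O\big(h\sqrt{Nn}\big).$$
This translation adds $h$ to $W_A$. So $W_A$ falls in any given interval of length $h$ with probability $O(h\sqrt{Nn})$. As $W_B$ is independent of $W_A$, we get $\Pr(|\Delta(v)|\le2\gamma)=O(n^{-\varepsilon/4})$. That is condition 1.

Next, $|\Delta(v)-\Delta(v')|\le2\max_j|\langle x_j,v-v'\rangle|$. If $|v-v'|\le\delta$, then by (2) this exceeds $\gamma$ with probability at most $2N\exp(-\Omega(n^{\varepsilon/4}))$. That is condition 2. Condition 3 follows from Lemma 3 and (1). Now apply Lemmas 4 and 1. ∎

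If the shapes are fixed, $\sqrt n\,y$ converges in law to a standard normal vector. So the common limiting prediction is the one obtained by giving the leaves independent standard normal values.

The agents in Tarsney's counterexample agree about typical trees of *any* size in this model. Up to normalization and permutation there are only $n-1$ two-valued utility functions, and Lemma 2 does not depend on $N$. If incomparability ever becomes typical, different agents must be responsible.

## 5 Where incompleteness begins

For menus, we can say exactly when agreement fails, and by how much.

**Proposition 3.** *Let $A$ and $B$ be menus of $a$ and $b$ independent spherical lotteries, and put $N=a+b$. Suppose that*
$$\frac aN\to p\in(0,1),\qquad\frac{\log N}{n^3}\to c\in[0,\infty].$$
*Define*
$$[z_-,z_+]=\{z\in[0,1]:K(z\|p)\le c\}.$$
*Then $\underline P\to z_-$ and $\overline P\to z_+$ in probability.*

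The proof is in the appendix. The proposition has three immediate consequences.

First, if $N=e^{o(n^3)}$, the interval is the single point $p$. Counting options then predicts choice under all priors at once. Again, containment plays no part. A point on a sphere lies in the convex hull of other points on it only if it equals one of them, so almost surely neither menu makes available any relabelling of any option of the other.

Second, suppose $p>1/2$, and put
$$c^*=K\big(\tfrac12\,\big\|\,p\big)=\frac12\log\frac1{4p(1-p)}.$$
If $c<c^*$, the larger menu is convergently preferred with high probability. If $c>c^*$, the menus are incomparable with high probability. When one menu is twice the size of the other, $c^*=\frac12\log\frac98$. Incomparable menus can be designed with $n$ options each, but these random menus need about $(9/8)^{n^3/2}$.

Third, if $c\ge\log(1/\min(p,1-p))$, then $\underline P\to0$ and $\overline P\to1$. Disagreement as extreme as in Tarsney's example does eventually become typical.

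Here is an informal explanation of the exponent. An agent picks the option whose direction is closest to its normalized utility function. The options thus divide $S$ into cells of width roughly $N^{-1/n}$. Now consider an agent with a favorite outcome and a runner-up, so that its utilities are $(1,\theta,0,\dots,0)$. Its $n(n-1)$ permutations vote between the menus, each favoring $A$ with probability about $p$. An unusual vote share $z$ has probability roughly $e^{-n^2K(z\|p)}$. By varying $\theta$ we can hold roughly $N^{1/n}$ independent votes. So the share $z$ should turn up when $\log N$ exceeds $n^3K(z\|p)$. A similar balance underlies the law of large numbers of Erdős and Rényi (1970).

The harder half of the proof shows that no other utility functions do better. Each additional free parameter gives the adversary more votes to choose from, but it enlarges the electorate by at least enough to cancel the advantage.

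## 6 Conclusion

Tarsney's incompleteness result extends to typical spherical menus of unequal proportions, but only once they have exponentially many options in $n^3$. Below that scale, a numerical measure of power gives asymptotically correct choice probabilities under every prior. Several questions remain.

First, the threshold belongs to the spherical model. For lotteries uniform on the whole simplex I have proved agreement only for menus of fixed size, and I see no reason to expect the same threshold there.

Second, I have not shown that the bound $n^{2-\varepsilon}$ in Proposition 2 is sharp. It would be interesting to know which shapes produce typical incomparability with the fewest leaves.

Third, when $p=1/2$ and $c=0$, all priors give probabilities near one half, and my results do not say whether they fall on the same side of it. Nor have I given useful bounds for a particular finite $n$.

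Finally, I have assumed that the options on the two sides come from the same distribution. If acquiring more options systematically makes them worse, counting them need not predict anything. Applying these results to a real agent would require a model of that cost.

## Appendix: Proof of Proposition 3

Exchanging the menus replaces $\underline P$ by $1-\overline P$ and $p$ by $1-p$. So it is enough to prove that $\max_SQ\to z_+$ in probability.

Identify each menu with its set of directions $x_j\in S$. Let $D_A(v)$ be the distance from $v$ to the nearest point of $A$, and likewise for other sets. Since $|x-v|^2=2-2\langle x,v\rangle$, the function $\Delta=D_B-D_A$ is a margin. By symmetry among the options, $p_n=a/N$. Put
$$k=n-2,\qquad\rho=8N^{-1/k},\qquad\gamma=\rho n^{-9/8},\qquad\delta=\rho n^{-3/4}.$$

**Step 1: Distances.** For $0\le t\le2$, let $\alpha(t)$ be the probability that a uniform point of $S$ is within $t$ of a given point. The density $f$ from §4 gives
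$$\alpha'(t)=f(0)\,t^{k-1}(1-t^2/4)^{(k-2)/2},\qquad f(0)=O(\sqrt n).$$
Thus $\alpha(t)\le t^k$. The last factor is decreasing, so $t\alpha'(t)\le k\alpha(t)$, and $\alpha(t)/t^k$ is nonincreasing. Using $\alpha(2)=1$, we obtain
$$(t/2)^k\le\alpha(t)\le t^k,\qquad\alpha'\le k\alpha^{1-1/k}. \tag{4}$$
The density of $D_A(v)$ therefore satisfies
$$a\alpha'(1-\alpha)^{a-1}\le e\,a\alpha'e^{-a\alpha}\le e\,ka^{1/k}(a\alpha)^{1-1/k}e^{-a\alpha}=O(n/\rho). \tag{5}$$

**Step 2: Agents who are nearly hard or easy to please.** Let $w_+$ and $w_-$ be the normalizations of $(1,0,\dots,0)$ and $(1,\dots,1,0)$. Let $U_0$ consist of the sorted vectors in $S$ within $\rho\log n$ of one of them. I claim that
$$\sup_{v\in U_0}|Q(v)-p|\to0\quad\text{in probability}. \tag{6}$$
We check the conditions of Lemma 4. Condition 1 follows from (5) and the independence of the menus, since $n\gamma/\rho=n^{-1/8}$.

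For condition 2, suppose $|v-v'|\le\delta$. Let $x$ be the point of $A$ nearest to $v$, at distance $D$. Write $x=(1-D^2/2)v+\beta\xi$, where $0\le\beta\le D$ and $\xi$ is a unit vector in $V\cap v^\perp$. By rotation invariance, $\xi$ is uniform on the unit sphere of that $k$-dimensional space. We have
$$|x-v'|^2-D^2=2\langle x,v-v'\rangle\le\delta^2+2D|\langle\xi,v-v'\rangle|.$$
If $D_A(v')>D+\gamma/2$, the left side exceeds $D\gamma$. In that case either $D<2\delta^2/\gamma$ or $|\langle\xi,v-v'\rangle|>\gamma/4$. By (4) and (2), these events have total probability at most
$$(16n^{-3/8})^k+2\exp(-kn^{-3/4}/32)=n^{-\omega(1)}.$$
The same holds with $v$ and $v'$ exchanged, and with $B$ in place of $A$. This gives condition 2.

For condition 3, note that $v-w_+$ is sorted once its first coordinate is deleted, and $v-w_-$ is sorted once its last coordinate is deleted. Apply Lemma 3 with $L=\rho\log n$ and diameter $\delta/2$, and round the deleted coordinate separately. This gives a $\delta$-net of $U_0$ of size $\exp(O(n^{3/4}\log^4n))$. The finer net comes from (1). So (6) holds.

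If $N\le e^n$, then $\rho\ge2$, so $U_0$ contains every sorted vector in $S$. Along any subsequence where this happens, $c=0$ and we are done. Assume from now on that $N>e^n$.

**Step 3: Making the choice local.** Fix a small $\eta>0$. Let $A^\pm$ and $B^\pm$ be uniform Poisson point processes on $S$, with mean sizes $(1\pm\eta)a$ and $(1\pm\eta)b$. Construct the three versions of $A$ as initial segments of one sequence of independent points, and construct the three versions of $B$ independently in the same way. Since $a,b\to\infty$, with high probability
$$A^-\subseteq A\subseteq A^+,\qquad B^-\subseteq B\subseteq B^+ .$$
Take the distance to an empty set to be infinite, and define
$$F^-(v)=\mathbf 1\{D_{A^-}(v)<\min(D_{B^+}(v),\rho)\},$$
$$F^+(v)=\mathbf 1\{\min(D_{A^+}(v),\rho)\le\min(D_{B^-}(v),\rho)+\gamma\}.$$
Each depends only on the Poisson points within distance $\rho$ of $v$. Distances to sets are 1-Lipschitz, so when the inclusions hold,
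$$\operatorname{av}_\sigma F^-(\sigma v)\le Q(v)\le\operatorname{av}_\sigma F^+(\sigma v')\qquad\text{whenever }|v-v'|\le\gamma/2. \tag{7}$$

By (4), $N\alpha(\min(\rho,2))\ge\min(4^k,N)\to\infty$. So, for fixed $v$, truncation at $\rho$ matters with probability $o(1)$. The bound (5) also applies to the Poisson distances: a process of mean size $a'$ gives density $a'\alpha'e^{-a'\alpha}$. So the added $\gamma$ matters with probability $o(1)$ as well. Finally, the nearest point of two independent uniform Poisson processes belongs to each in proportion to its mean size. Hence
$$\mathbb EF^\pm(v)\to p_\pm:=\frac{(1\pm\eta)p}{(1\pm\eta)p+(1\mp\eta)(1-p)} .$$
These expectations do not depend on $v$, and $p_\pm\to p$ as $\eta\to0$.

**Step 4: The construction.** We show that $\max Q\ge z_+-o(1)$ in probability. For $c=0$ this follows from (6). Suppose $c>0$. Fix $z\in(p,z_+)$, and choose $\eta$ so that $K(z\|p_-)<c$. Note that $n^{-2}\log(1/\rho)\to c$, and in particular $\rho\to0$.

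Let $\theta$ range over a grid of spacing $17\rho$ in $[1/3,2/3]$, with at least $1/(51\rho)$ points. Consider all permutations of all the vectors $(1,\theta,0,\dots,0)$. Any two distinct vectors in this collection differ by at least $17\rho$ in some coordinate.

Each vector $u$ in the collection is recovered from its normalization $v$ by
$$u_i=\frac{v_i-\min v}{\max v-\min v},$$
and the denominator is at least $1/|u|\ge1/2$. It follows that two normalizations within distance $h$ come from vectors within $8h$ in every coordinate. So all the normalizations are more than $2\rho$ apart, and the values of $F^-$ at them are independent.

For each $\theta$, the sum of $F^-$ over its $m=n(n-1)$ distinct permutations is therefore binomial, with success probability $p_-+o(1)$. By Stirling's formula it equals $\lceil zm\rceil$ with probability
$$\exp\big(-(K(z\|p_-)+o(1))n^2\big).$$
These events are independent across the grid. The sum of their probabilities tends to infinity, because $K(z\|p_-)<c$. So one occurs with high probability, and (7) gives $\max Q\ge z$.

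**Step 5: A tail bound for the remaining agents.** It remains to bound $Q$ from above outside $U_0$. We may assume $z_+<1$, and hence $c<\infty$. Fix $z\in(z_+,1)$, and choose $\eta$ so that $p_+<z$ and $K_0:=K(z\|p_+)>c$.

I use Theorem 1.1 of Gavinsky, Lovett, Saks and Srinivasan (2015). Suppose $M$ indicators, each of mean $q<z$, are functions of independent random variables, and each variable affects at most $\ell$ of them. Then their average is at least $z$ with probability at most $\exp(-K(z\|q)M/\ell)$.

Given $v$, call $\sigma$ *short* if
$$|\sigma v-v|^2=\sum_i(v_i-v_{\sigma(i)})^2\le4\rho^2,$$
and let $\kappa(v)$ be the fraction of permutations that are short. If a point is within $\rho$ of both $\sigma v$ and $\tau v$, then $\tau^{-1}\sigma$ is short. So each point lies in at most $\kappa(v)\,n!$ of the $n!$ balls of radius $\rho$ around the vectors $\sigma v$.

Partition $S$ according to membership in these balls. The restrictions of the Poisson processes to the pieces are independent, so the theorem gives
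$$\Pr\big(\operatorname{av}_\sigma F^+(\sigma v)\ge z\big)\le\exp\Big(-\frac{K_0-o(1)}{\kappa(v)}\Big), \tag{8}$$
uniformly in $v$.

**Step 6: Two bounds on $\kappa$.** Put $g=\lceil16\log n\rceil$. The first bound is
$$\kappa(v)\le(2g/n)^2\qquad\text{for sorted }v\in S\setminus U_0. \tag{9}$$
To prove it, suppose $v$ is sorted and $\kappa(v)>(2g/n)^2$. We show that $v\in U_0$.

Let $h=\lceil n/2\rceil$, and take $g\le j\le h$. For uniform $\sigma$, the number of $i\le j$ with $\sigma(i)\ge h$ is hypergeometric, with mean at least $j/2$. By Hoeffding's (1963) inequality, it is below $j/4$ with probability at most $e^{-j/8}\le n^{-2}<\kappa(v)$. So it is at least $j/4$ for some short $\sigma$. This forces $(j/4)(v_j-v_h)^2\le4\rho^2$, that is,
$$v_j-v_h\le4\rho/\sqrt j .$$
The same argument from the other end gives $v_h-v_{n+1-j}\le4\rho/\sqrt j$ for $g\le j\le n+1-h$. Thus every index $i$ in $I=[g,n+1-g]$ has $|v_i-v_h|\le\rho$, and
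$$\sum_{i\in I}(v_i-v_h)^2=O(\rho^2\log n).$$

Call $i$ an *outlier* if $|v_i-v_h|>3\rho$. A short permutation must send every outlier outside $I$, where there are fewer than $2g$ indices. Two outliers would give $\kappa(v)\le(2g/n)^2$. So there is at most one, and since $v$ is sorted it can only be the first or last index. The other indices outside $I$ contribute $O(g\rho^2)$ to the sum of squares.

It follows that $v$ is within $L=O(\rho\sqrt{\log n})$ of $v_h\mathbf 1+te_1$ or of $v_h\mathbf 1-te_n$, for some $t\ge0$, where $e_i$ is the $i$th basis vector. Projecting onto $V$ puts $v$ within $L$ of a nonnegative multiple of $w_+$ or $w_-$. As $|v|=1$, it is within $2L\le\rho\log n$ of $w_+$ or $w_-$ itself. This proves (9).

For the second bound, cut a sorted vector into blocks wherever $v_i-v_{i+1}>2\rho$. Let $\lambda=(\lambda_1,\dots,\lambda_s)$ list the block sizes. A short permutation preserves every block. Since $\prod_i\lambda_i!\le(n-s+1)!$, for $s\ge3$ we get
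$$\frac1{\kappa(v)}\ge\frac{n!}{(n-s+1)!}\ge(s-2)\,n(n-1). \tag{10}$$
The last step is an equality when $s=3$. For larger $s$, the product contains the further factor $n-2\ge s-2$.

**Step 7: The union bound.** Let $U_\lambda$ be the set of sorted vectors in $S\setminus U_0$ with block sizes $\lambda$. There are at most $2^{n-1}$ such sets. Replacing each coordinate by its block's mean moves a vector of $U_\lambda$ by at most $2\rho n^{3/2}$. The result lies in the $(s-1)$-dimensional space of vectors in $V$ that are constant on blocks.

If $s=1$, this puts $U_\lambda$ in a single ball of radius $2\rho n^{3/2}$. If $s\ge2$, it puts $U_\lambda$ within $4\rho n^{3/2}$ of the unit sphere of that space. This sphere has a $\rho$-net of size at most $2n(1+2/\rho)^{s-2}$. (For $\rho\le2$, pack balls of radius $\rho/2$ into the shell with radii $1\pm\rho/2$. For $\rho>2$, one point suffices.) So that many balls of radius $5\rho n^{3/2}$ cover $U_\lambda$.

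Apply (1) within each ball, and use $\log(1+2/\rho)=(c+o(1))n^2$. We find that $U_\lambda$ has a $(\gamma/2)$-net of size at most
$$\exp\Big(\max(s-2,0)\,(c+o(1))n^2+O(n\log n)\Big),$$
uniformly in $\lambda$.

Now bound the probability that $\operatorname{av}_\sigma F^+(\sigma v')\ge z$ for some $v'$ in this net. If $s\le2$, then by (8) and (9) it is at most
$$\exp\big(O(n\log n)-\Omega(n^2/\log^2n)\big).$$
If $s\ge3$, then by (8) and (10) it is at most
$$\exp\big(-(s-2)(K_0-c-o(1))n^2\big).$$
Since $K_0>c$, the sum of these bounds over all $\lambda$ tends to zero. By (7), with high probability $Q<z$ on every $U_\lambda$. By (6), the same holds on $U_0$.

As $z\in(z_+,1)$ was arbitrary, this and Step 4 show that $\max_SQ\to z_+$ in probability. Lemma 1 completes the proof. ∎
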